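# Bandit Problems with Partial Direct Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Kulkarni and Poor showed that the expected inferior sampling time of a bandit can be bounded when the law of a side observation identifies the configuration and a separation condition holds. We ask how much such direct information can help when it does not identify the configuration. The side observations are i.i.d. with $n$ values, and their law is an arbitrary known continuous function of the configuration. For $K\ge 2n+2$ arms from a regular one-parameter family, the least worst-case regret over all such laws and all rules has order $\min\{t,\sqrt{tK/n}\}$. This holds although one suitable law with $n=2$ bounds the expected inferior sampling time at every configuration. For every compact, convex, symmetric family of mean rewards bounded by one, with Gaussian noise, direct information divides the minimax regret by at most $O(n\log(4Nt))$, apart from an additive $\sqrt t$. Here $N$ is the number of policies needed to include a $t^{-1/2}$-optimal one for each configuration. The factor $n$ is attained. These lower bounds rest on topological coincidence theorems and are false without continuity.

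## I. Introduction

The bandit problem of Robbins [1] is the standard model of a decision maker who must learn while acting. A player repeatedly pulls one of several arms and sees only the reward of that arm. Lai and Robbins [2] showed that a rule which does well at every configuration must pull inferior arms on the order of $\log t$ times in $t$ rounds.

Wang, Kulkarni and Poor [3] gave the player a side observation $X_t$ before each pull and asked how much it helps. One feature of their model is that the law $G_C$ of $X_t$ may depend on the unknown configuration $C$. They called this *direct information*, and we call the map $C\mapsto G_C$ the *link*. They treated two extremes: an injective link with a separation condition, and a constant link. A continuous link on $n$ values cannot be injective once there are $n$ or more free parameters. In a large problem, direct information is therefore partial.

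Most work on side observations, including [4]–[8], takes their law to be unrelated to the rewards. For one given regular link, the coefficient of $\log t$ is covered by the theory of Graves and Lai [9]. Particular kinds of extra knowledge have also been studied: the optimal mean reward [10], [11], free samples of the arms [12], and a budget of bits [13]. Counting bits does not answer our question, because a long sequence of binary observations carries enough of them to name the best arm.

We give finite-time lower bounds that hold for **all continuous links at once**, with no modulus of continuity, and schemes that attain them. To our knowledge these are the first bounds of this kind. There are four settings.

1. **A fixed configuration.** For $K$ arms from a regular one-parameter family, a binary side observation with a suitable link bounds the expected inferior sampling time at every configuration. The coefficient of $\log t$ therefore cannot measure the amount of direct information, and we turn to worst-case regret.

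2. **Unrelated arms.** In the same model, with $K\ge2n+2$, the best continuous link gives regret of order $\min\{t,\sqrt{tK/n}\}$. The whole sequence of side observations is worth no more, in order, than one observation naming one of $n$ groups of arms.

3. **Symmetric convex families.** This is the main result. For any bounded, compact, convex, symmetric family of mean rewards with Gaussian noise, a continuous link gains at most a factor $n$, up to a logarithmic covering term and an additive $\sqrt t$. Sparse families attain this factor. For uniformly Hölder families on a cube, no continuous link with a fixed number of values changes a regret exponent above $1/2$.

4. **Families with no gain.** For Gaussian linear bandits on the $d$-dimensional ball, and for $d$ two-armed Gaussian sub-machines, the classical lower bounds survive every continuous link with $n\le d/100$.

In the lower bounds we find configurations that have exactly the same $G_C$ and still form a hard bandit problem. Topology has been used in a related way in approximation theory [14] and in the study of replicability [15]. The Borsuk–Ulam theorem, used in [14], yields two indistinguishable configurations. We need many, with different best arms, and obtain them from theorems of Tverberg and Gromov type.

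Section II gives the formulation and Section III the background. Sections IV–VII treat the four settings. Proofs are in the appendices.

## II. General Formulation

The configuration $C$ lies in a compact metric space $\Theta$. The side observations $X_1,X_2,\dots$ are i.i.d. on $\{1,\dots,n\}$ with law $G_C$. The link is known to the player and is continuous unless we say otherwise. A rule $\phi$, possibly randomized, selects an arm from the past data and the current side observation. Table I lists the notation. The quantity of interest is
$$R_n(t)=\inf_{\text{continuous links}}\ \inf_{\phi}\ \sup_{C\in\Theta}\mathrm{Reg}_C(t).$$
The link and the rule may both depend on $t$, so a lower bound on $R_n(t)$ applies to every continuous link.

**TABLE I. Glossary**

| Notation | Description |
|---|---|
| $G_C$ | Law of $X_t$ under configuration $C$ |
| $\mathrm{Reg}_C(t)$ | Expected sum, over $t$ rounds, of the largest conditional mean reward minus that of the pulled arm |
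| $T_{inf}(t)$ | Number of those rounds in which this difference is positive |
| $I(P,Q)$ | Kullback–Leibler divergence |
| $I(Z;Y)$ | Mutual information |

Sections IV and V use the model of [3] with $K$ arms. Here $C=(\theta_1,\dots,\theta_K)\in[-1,1]^K$. Given $X_t=x$, arm $i$ yields a reward with law $F_{\theta_i}(\cdot|x)$ and mean $\mu_{\theta_i}(x)$, independently of the past.

**Condition 1.** There are constants $0<b\le B$ such that, for all $\theta,\theta',x$:

1. $|\mu_\theta(x)|\le B$, and the centered reward is sub-Gaussian with variance proxy $B$;
2. $b|\theta-\theta'|\le|\mu_\theta(x)-\mu_{\theta'}(x)|\le B|\theta-\theta'|$;
3. $I(F_\theta(\cdot|x),F_{\theta'}(\cdot|x))\le B(\theta-\theta')^2$.

For each $x$, the mean is then strictly monotone in $\theta$. We call $x$ *increasing* or *decreasing* accordingly. The model is *ordered* if all values have the same direction, so that the best arm does not depend on $x$.

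*Example:* $F_\theta(\cdot|x)=\mathcal N(\theta s_x,1)$ with $1\le|s_x|\le2$. This model is ordered when all $s_x$ have the same sign.

## III. Traditional Bandits

Without side observations, the minimax regret of $k\ge2$ arms has order $\min\{t,\sqrt{kt}\}$ [16], [17]. We use the following form of the upper bound. For sub-Gaussian rewards with bounded means, the rule MOSS with horizon $t$ has regret at most $c_0\sqrt{kt}$, where $c_0$ depends only on the variance proxy and the bound on the means [17], [18, Theorem 9.1].

The lower bound compares $k$ configurations, each with one slightly better arm. A link can assign different laws to any finite list of configurations, so no list fixed in advance gives a bound for all links.

Some regularity of the link is indispensable. In an ordered model with $n=2$, let $G_C(1)=i/K$, where $i$ is the first best arm. Rounding the empirical frequency names $i$ with at most $4K^2$ expected errors in total, by Hoeffding's inequality. This discontinuous link gives regret bounded uniformly in $C$ and $t$.

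## IV. A Fixed Configuration

**Theorem 1 (Bounded $\mathsf E_C\{T_{inf}(t)\}$).** *Assume Condition 1 and $n\ge2$. There are a Lipschitz link and a rule such that $\sup_t\mathsf E_C\{T_{inf}(t)\}<\infty$ for every $C\in[-1,1]^K$.*

The link encodes a single number, the optimal mean reward averaged over $x$. The rule keeps a policy until it is seen to fall short of that number. The idea of testing against a known optimal value comes from [10], [11]. The proof is in Appendix II.

*Note:* Identifiability, assumed in [3, Section IV], would require $n>K$ here. Theorem 1 needs neither identifiability nor a separation condition. Its bound is not uniform in $C$.

## V. Unrelated Arms

### A. Lower Bound

**Theorem 2 (Lower Bound).** *Assume Condition 1. Suppose that $K\ge2n+2$, or that the model is ordered and $K>n$. Then, for all $t$,*
$$R_n(t)\ge c\,\min\{t,\sqrt{tK/n}\},$$
*where $c>0$ depends only on $b$ and $B$.*

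A link can separate the configurations with one good arm. By continuity it must also interpolate between them, through configurations with several good arms. The topological Tverberg theorem forces about $K/n$ of these, with disjoint sets of good arms, to share one law. The proof is in Appendix III.

### B. Scheme Achieving the Lower Bound

Let $n'\ge n/2$ be the number of values with the more common direction. After replacing $\theta$ by $-\theta$ if necessary, we may take these values to be $1,\dots,n'$ and increasing.

Put $m=\min\{n',K\}$, and split the arms into nonempty groups $H_1,\dots,H_m$ of size at most $\lceil K/n'\rceil$. With $\delta_j=\max_i\theta_i-\max_{i\in H_j}\theta_i$, define
$$G_C(j)\ \propto\ \bigl(1-(m^5\delta_j)^{1/4}\bigr)_+,\qquad j\le m,\tag{1}$$
and $G_C(j)=0$ for $j>m$.

> **Algorithm 1.** For $s=1,2,4,\dots$:
> 1. At time $s$, let $J$ be a most frequent value among $X_1,\dots,X_s$, and pull any arm of $H_J$.
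> 2. At times $s+1,\dots,2s-1$, run a fresh copy of MOSS on $H_J$.

**Theorem 3 (Tightness).** *Under Condition 1, link (1) and Algorithm 1 satisfy, for all $C$ and $t$,*
$$\mathrm{Reg}_C(t)\le c'\Bigl(1+\sqrt{t(\lceil K/n'\rceil-1)}\Bigr),$$
*where $c'$ depends only on $B$. Hence $R_n(t)\asymp\min\{t,\sqrt{tK/n}\}$ in the range of Theorem 2.*

*Note 1:* In an ordered model the transition is exactly at $n=K$. For $n\ge K$ the worst-case regret can be bounded, and for $n<K$ it grows like $\sqrt t$.

*Note 2:* For a known horizon, one side observation is enough. Take $G_C(j)\propto\sum_{i\in H_j}e^{\Lambda\theta_i}$ with $\Lambda$ large, and run MOSS on the group $X_1$. Thus even analytic links attain the bound of Theorem 2 at any given horizon.

### C. A Fixed Differentiable Link

Link (1) serves all horizons, and it has cusps where arms tie. A regular link cannot do the same.

**Theorem 4.** *Assume Condition 1 and $K\ge\max\{128,4n\}$. Fix a link that is differentiable at $C=0$, with $G_0(x)>0$ for all $x$. For all sufficiently large $t$, every rule has $\sup_C\mathrm{Reg}_C(t)\ge c\sqrt{Kt}$, where $c>0$ depends only on $b$ and $B$.*

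Theorems 3 and 4 are proved in Appendix IV.

## VI. Symmetric Convex Families

### A. Formulation

We now allow the arms to be related, and we separate the two roles of the side observation. The player sees a pair $(U_t,X_t)$.

- $U_t$ selects a sub-machine. It is i.i.d. with a known law $\nu$ on a finite set $\mathbf U$.
- $X_t$ carries the direct information, as before.

The arms form a compact metric space $\mathbf A$. A configuration is a continuous function $f:\mathbf U\times\mathbf A\to[-1,1]$, and arm $a$ yields $f(U_t,a)$ plus standard Gaussian noise. The sequences $\{U_t\}$, $\{X_t\}$ and the i.i.d. noise are independent. Thus $R_1(t)$ is the minimax regret without direct information, and $R_n(t)\le R_1(t)$.

**Condition 2.** The family $\Theta$ is compact in the supremum norm, convex, and symmetric ($\Theta=-\Theta$).

*Examples:* linear models under any norm constraint, Hölder balls, and balls of reproducing kernel Hilbert spaces with a continuous kernel, each scaled to be bounded by one.

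A *policy* is a map $\pi:\mathbf U\to\mathbf A$. We write
$$f(\pi)=\sum_u\nu(u)f(u,\pi(u)),\qquad \|f\|_\pi^2=\sum_u\nu(u)f(u,\pi(u))^2,\qquad f^*=\max_\pi f(\pi).$$
A rule can be regarded as choosing a policy $\pi_s$ after seeing $X_s$ and before seeing $U_s$. Its regret is the expectation of $\sum_s(f^*-f(\pi_s))$.

Let $N(t)$ be the least size of a set of policies that contains, for every $f\in\Theta$, some $\pi$ with $f(\pi)\ge f^*-t^{-1/2}$. With $K$ arms and one sub-machine, $N(t)\le K$.

### B. Lower Bound

**Theorem 5 (Lower Bound).** *Under Condition 2, for all $n$ and $t$,*
$$R_n(t)\ \ge\ \frac{R_1(t)}{4000\,n\log(4tN(t))}-\sqrt t .$$

The theorem does not require us to know $R_1(t)$, or which configurations make it large. The proof, in Appendix V, has three parts.

First, a large $R_1(t)$ yields many perturbations of a reference configuration, each creating a better policy that is hard to find. This part uses the information argument of Russo and Van Roy [19] and minimax duality as in [20], in the form of the decision-estimation coefficient of Foster et al. [21]; see also [22].

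Second, we find many mixtures of these perturbations on which the link agrees. Mixtures can cancel, so the ordinary Tverberg theorem is not enough. Lemma 2 in Appendix I is a version in which each mixture has few, weakly interacting components.

Third, a stopped change of measure shows that these mixtures are still hard.

**Corollary 1.** *Assume Condition 2, with $\mathbf A=[0,1]^D$ and $\Theta$ uniformly Hölder in the arm. If $\beta=\limsup_t\log R_1(t)/\log t$ exceeds $1/2$, then $\limsup_t\log R_{n}(t)/\log t=\beta$ whenever $n=t^{o(1)}$.*

Indeed, a grid of arms gives $\log N(t)=O(\log t)$.

*Note 1:* For Lipschitz functions, $\beta=(D+1)/(D+2)$ [23]. With one sub-machine, a discontinuous link on $D+1$ values can encode the coordinates of a maximizer and reduce the regret to $O(\sqrt t)$. No continuous link with a fixed number of values lowers the exponent at all.

*Note 2:* The proofs of Theorems 2 and 5 use only that $G_C$ is determined by $n-1$ real numbers depending continuously on $C$. They remain valid if the player is told those numbers exactly. They therefore also cover side observations from any $(n-1)$-parameter family whose parameters are continuous in $C$.

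### C. Scheme Achieving the Lower Bound

For unrelated arms the gain is only $\sqrt n$. Sparsity raises it to $n$.

**Theorem 6 (Tightness in $n$).** *Let $n\ge3$ and $K\ge n^2$. Take one sub-machine, $K$ arms, and $\Theta=\{f:\sum_i|f(i)|\le\sqrt{K/t}\}$. For all sufficiently large $t$,*
$$R_n(t)+\sqrt t\le 80\,R_1(t)/n .$$

The link is a linear sketch of the few large means, and the rule decodes it. The proof is in Appendix VI. The additive term in Theorem 5 cannot be dropped either, by Theorem 3 with $n=K$.

## VII. Families with No Gain

Theorem 5 is weak when $\log N(t)$ is large. In two basic families of this kind, the classical lower bounds persist until $n$ is comparable to the dimension. We keep the Gaussian model of Section VI.

**Theorem 7.** *Let $n\le d/100$.*

*(a) Take one sub-machine, the Euclidean unit ball of $\mathbb R^d$ as the set of arms, and $\Theta=\{a\mapsto\langle\theta,a\rangle:|\theta|\le1\}$. Then $R_n(t)\ge d\sqrt t/150$ for $t\ge d^2$.*

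*(b) Take $d$ equally likely sub-machines, two arms, and arbitrary means in $[-1,1]$. Then $R_n(t)\ge\sqrt{dt}/150$ for $t\ge d$.*

These are the orders of the lower bounds without direct information [18], [24]. The proof, in Appendix VII, uses Gromov's waist theorem.

## VIII. Conclusion

A single well-chosen number removes the $\log t$ growth at each configuration of the $K$-armed model. In the worst case, the value of continuous direct information is limited by its dimension, however precisely it is observed. Table II collects the results.

We have not determined whether the logarithm in Theorem 5 is necessary. We have also not found the exact rate when the numbers of arms and of sub-machines are both large.

**TABLE II. The benefit of an $n$-valued continuous link**

| Family | Conditions | Result |
|---|---|---|
| $K$ arms, fixed $C$ | Condition 1, $n\ge2$ | Bounded $\mathsf E_C\{T_{inf}(t)\}$ for a suitable link |
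| $K$ arms, worst case | Condition 1, $K\ge2n+2$ | $R_n(t)\asymp\min\{t,\sqrt{tK/n}\}$ |
| Symmetric convex | Condition 2, Gaussian noise | Gain $O(n\log(4tN(t)))$, apart from an additive $\sqrt t$ |
| $\ell_1$ ball of Theorem 6 | Gaussian noise, $K\ge n^2\ge9$, large $t$ | Gain at least $n/80$ |
| Linear; $d$ two-armed machines | Gaussian noise, $n\le d/100$; $t\ge d^2$ and $t\ge d$ respectively | Classical lower bounds persist |

## Appendix I. Topological Tools

A space is $k$-connected if it is nonempty and its homotopy groups vanish up to dimension $k$. We use four published theorems.

**(T1) Topological Tverberg theorem** [25]. Let $r$ be prime. A continuous map from a simplex with at least $(r-1)n+1$ vertices into $\mathbb R^{n-1}$ takes the same value at $r$ points with pairwise disjoint supports.

**(T2) Dold's theorem** [26, Section 6.2]. For a prime $p$, there is no continuous equivariant map from a $k$-connected $\mathbb Z_p$-space to a free $\mathbb Z_p$-complex of dimension at most $k$.

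**(T3) Nerve theorem** [27, Theorem 10.6]. Let a simplicial complex be covered by subcomplexes whose nonempty $j$-fold intersections are $(k-j+1)$-connected. The complex is $k$-connected if and only if the nerve of the cover is.

**(T4) Gaussian waist theorem** [28], [29]. Let $n\le d$, and let $\Phi:\mathbb R^d\to\mathbb R^n$ be continuous. It has a fiber $\mathcal L$ such that $\mathsf P(\mathrm{dist}(\xi,\mathcal L)\le r)\ge\mathsf P(|\xi'|\le r)$ for all $r>0$, where $\xi$ and $\xi'$ are standard Gaussian in $\mathbb R^d$ and $\mathbb R^n$.

Call a finite simplicial complex *$r$-conic* if, for each set $T$ of at most $r$ vertices, there is a vertex $v$ such that $\sigma\cup\{v\}$ is a face for every face $\sigma\subseteq T$, including the empty one. The next lemma is a known argument, found in [30], [31] for clique complexes. We include it for completeness.

**Lemma 1.** *A $(2k+2)$-conic complex is $k$-connected.*

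*Proof.* We use induction on $k$. A $0$-conic complex is nonempty, which is the case $k=-1$.

For $k\ge0$, cover the complex by the closed stars of its vertices. Each star is contractible. The intersection of the stars of $v_1,\dots,v_j$, for $j\le2k+2$, is $(2k+2-j)$-conic: given $T$, take a cone vertex for $T\cup\{v_1,\dots,v_j\}$.

For $j\ge2$ we have $2k+2-j\ge2(k-j+1)+2$, so induction gives the connectivity required in (T3). Any $k+2$ stars meet. Hence the nerve contains the full $(k+1)$-skeleton of a simplex on its vertices, and is $k$-connected. ∎

The next lemma follows the deleted-join proof of (T1) in [26]. Engström [32] used connectivity in a similar way to exclude prescribed pairs of vertices from the faces. Here we need to control the total interaction within a face.

**Lemma 2.** *Let $p$ be prime, $L=8np$ and $\alpha>0$. Let $(a_{ij})$ be a real $L\times L$ matrix with $\frac1L\sum_ja_{ij}^2\le\alpha$ for each $i$. Call $S\subseteq\{1,\dots,L\}$ weakly coupled if $|S|\le2n$ and*
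$$\sum_{i,j\in S',\ i\ne j}a_{ij}^2\le24n\alpha|S'|\qquad\text{for all }S'\subseteq S.$$
*Let $\mathcal W$ be the set of probability vectors with weakly coupled support. Every continuous $\Phi:\mathcal W\to\mathbb R^{n-1}$ takes the same value at $p$ points with pairwise disjoint supports.*

*Proof.* Let $\mathcal J=\{j:\frac1L\sum_ia_{ij}^2\le2\alpha\}$. Markov's inequality gives $|\mathcal J|\ge L/2$.

For $\sigma\subseteq\mathcal J\times\mathbb Z_p$, write $\sigma_g=\{i:(i,g)\in\sigma\}$. Let $\Gamma$ consist of those $\sigma$ for which the sets $\sigma_g$ are pairwise disjoint and weakly coupled. This is a simplicial complex, and $\mathbb Z_p$ acts on it by shifting $g$.

We claim that $\Gamma$ is $2n(p-1)$-conic. Given $|T|\le2n(p-1)$, choose $g$ with $|T_g|\le2n-1$. The quantity
$$\sum_{j\in T_g}(a_{ij}^2+a_{ji}^2)$$
has average at most $6n\alpha$ over $i\le L$. It therefore exceeds $24n\alpha$ for at most $L/4$ indices. Fewer than $L/4$ indices occur in $T$, so some $i\in\mathcal J$ is of neither kind. Adding $(i,g)$ to a face contained in $T$ preserves disjointness, the size bound and all the displayed inequalities. This proves the claim. By Lemma 1, $\Gamma$ is $(n(p-1)-1)$-connected.

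A point of $\Gamma$ consists of masses $m_g\ge0$ summing to one, together with $w^g\in\mathcal W$ whenever $m_g>0$. Put $z_g=m_g(1,\Phi(w^g))\in\mathbb R^n$, with $z_g=0$ if $m_g=0$. Since $\Phi$ is bounded, $z$ is continuous, and it is equivariant.

Suppose the $z_g$ are never all equal. Subtracting their mean and normalizing then maps $\Gamma$ equivariantly to the unit sphere of $\{z:\sum_gz_g=0\}$. That sphere has dimension $n(p-1)-1$, and the action on it is free because $p$ is prime. This contradicts (T2).

At a point where the $z_g$ agree, every $m_g$ equals $1/p$ and all $\Phi(w^g)$ coincide. ∎

## Appendix II. Proof of Theorem 1

Let $V(C)=\frac1n\sum_x\max_i\mu_{\theta_i}(x)$, and set
$$G_C(1)=\frac1n\Bigl(1+\frac{V(C)}{2B}\Bigr),\qquad G_C(2)=\frac1n\Bigl(1-\frac{V(C)}{2B}\Bigr),$$
with $G_C(x)=1/n$ otherwise. This link is Lipschitz, and $G_C(x)\ge1/(2n)$.

For a map $\pi$ from values to arms, let $Y$ be the reward obtained by playing $\pi$, and define
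$$D_\pi=V(C)-\frac1n\sum_x\mu_{\theta_{\pi(x)}}(x)=2B\bigl(nG_C(1)-1\bigr)-\frac1n\sum_x\frac{\mathsf E\{Y1_{\{X=x\}}\}}{G_C(x)}.$$
Then $D_\pi\ge0$, with equality exactly when $\pi$ never pulls an inferior arm.

After playing $\pi$ for $s$ rounds, estimate the last expression by empirical averages, truncating each denominator from below at $1/(2n)$. Sub-Gaussian concentration gives
$$\mathsf P(|\hat D_s-D_\pi|>u)\le c_1e^{-c_2su^2},$$
with $c_1,c_2$ depending only on $n$ and $B$.

A *trial* of $\pi$ uses fresh data and ends at the first $s\ge s_0$ with $\hat D_s>s^{-1/4}$. Choose $s_0$ so that $\sum_{s\ge s_0}c_1e^{-c_2\sqrt s}\le1/2$. If $D_\pi=0$, the trial lasts forever with probability at least $1/2$. If $D_\pi>0$, its expected length $\ell_\pi$ is finite.

The rule tries the $K^n$ maps cyclically. The expected number of cycles begun is at most two. Therefore $\mathsf E_C\{T_{inf}(t)\}\le2\sum_{\pi:D_\pi>0}\ell_\pi$ for all $t$. ∎

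## Appendix III. Proof of Theorem 2

In an ordered model, put $K'=K$ and assume without loss of generality that all values are increasing. Otherwise put $K'=\lfloor K/2\rfloor$. In both cases $K'>n$.

By Bertrand's postulate there is a prime $r$ with $\frac12\lceil K'/n\rceil\le r\le\lceil K'/n\rceil$. Then $(r-1)n+1\le K'$ and $r\ge K/(6n)$. Let $\epsilon=\min\{1,\sqrt{r/(8Bt)}\}$.

For a probability vector $w$ on $\{1,\dots,K'\}$, define $C(w)$ by
$$\theta_i=\epsilon\,w_i/\max_jw_j,\qquad i\le K'.$$
In the unordered case also set $\theta_{K'+i}=-\theta_i$, and set any remaining coordinate to zero.

The map $w\mapsto G_{C(w)}$ is continuous into an affine space of dimension $n-1$. By (T1), there are configurations $C_1,\dots,C_r$ of this form with a common law $G$ and pairwise disjoint supports $S_1,\dots,S_r$. Under $C_g$, pulling an arm outside $S_g$ costs at least $b\epsilon$, whatever the side observation.

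We finish as in [16]. Let $\mathsf P_g$ be the law of the play under $C_g$. Let $\mathsf P_0$ be the auxiliary law in which all arms have parameter zero and the side observations have law $G$.

Let $T_g$ count the pulls in $S_g$. Since the supports are disjoint, some $g$ has $\mathsf E_0T_g\le t/r$. For this $g$,
$$I(\mathsf P_0,\mathsf P_g)\le B\epsilon^2t/r\le1/8.$$
Pinsker's inequality gives $\mathsf E_gT_g\le t/r+t/4\le3t/4$. Hence $\mathrm{Reg}_{C_g}(t)\ge b\epsilon t/4$, as required. ∎

## Appendix IV. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Some $\delta_j$ is zero, so the normalizing constant in (1) lies in $[1,m]$ and the link is continuous.

Let $\hat G$ be the empirical law at time $s$. The selected value has $G_C(J)>0$. Comparing it with a value for which $\delta_j=0$ gives
$$(m^5\delta_J)^{1/4}/m\le2\max_j|\hat G(j)-G_C(j)|.$$
Hoeffding's inequality gives $\mathsf E|\hat G(j)-G_C(j)|^4\le s^{-2}$, and so $\mathsf E\delta_J\le16/s^2$. Restricting play to $H_J$ thus costs at most $16B/s$ in the epoch starting at $s$, and at most $32B$ over all epochs.

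Let $k=\lceil K/n'\rceil$. If $k=1$, there is no other cost. Suppose $k\ge2$. The first pull of an epoch costs at most $2B$. Given $J$, the later rewards of each arm are i.i.d. and sub-Gaussian with variance proxy $B+B^2$. All values that occur are increasing, so the arm of $H_J$ that is best on average is best at each of them. MOSS therefore adds at most $c_0\sqrt{ks}$.

Summing over dyadic $s\le t$ gives the stated bound. The last assertion follows from Theorem 2 and $\mathrm{Reg}_C(t)\le2Bt$. ∎

*Proof of Theorem 4.* After reflecting $\theta$ if necessary, the increasing values have $G_0$-probability at least $1/2$.

Let $P$ be the orthogonal projection onto the kernel of the derivative of the link at zero, and let $v_i$ be its $i$th column. Since $\sum_i(1-P_{ii})\le n\le K/4$, the set $\mathcal I=\{i:P_{ii}\ge1/2\}$ has at least $K/2\ge64$ elements. For every arm $a$ we have $\sum_iv_i(a)^2=P_{aa}\le1$. Hence $v_i(a)>1/4$ for at most a quarter of the indices in $\mathcal I$.

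Let $\epsilon^2=K/(128Bt)$, and let $\mathsf P_i$ and $\mathsf P_0$ be the laws of the play under $\epsilon v_i$ and $0$. Since $G_{\epsilon v_i}-G_0=o(\epsilon)$ and $G_0$ is positive, $I(G_0,G_{\epsilon v_i})=o(\epsilon^2)$. For large $t$, uniformly over rules,
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}I(\mathsf P_0,\mathsf P_i)\le\frac{2B\epsilon^2t}K+o(1)\le\frac1{32}.$$

Let $M_i$ count the rounds with an increasing side observation and a pulled arm $a$ satisfying $v_i(a)\le1/4$. The average of $\mathsf E_0M_i$ is at least $3t/8$. By Pinsker's inequality, the average of $\mathsf E_iM_i$ is at least $t/4$. Each counted round costs at least $b\epsilon/4$, so some configuration has regret at least $b\epsilon t/16$. ∎

## Appendix V. Proof of Theorem 5

Fix a continuous link and a rule, and let $\mathcal R$ be their worst-case regret at time $t$. Put
$$\gamma=1000\,n(\mathcal R+\sqrt t),\qquad \epsilon=2\gamma\log(4t)/t,\qquad N=N(t).$$
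Consider the following property of $\Theta$.

**(H)** For every finitely supported law of $f$ on $\Theta$, with mean $\bar f$, there is a policy $\pi$ such that
$$\mathsf Ef^*-\bar f(\pi)<\epsilon+\gamma\,\mathsf E\|f-\bar f\|_\pi^2 .$$

**Lemma 3.** *If (H) holds, then $R_1(t)\le t\epsilon+4\gamma\log N+\sqrt t$.*

**Lemma 4.** *If (H) fails, then $\mathcal R\ge\gamma/(768n)$.*

The conclusion of Lemma 4 contradicts the definition of $\gamma$. So (H) holds, and Lemma 3 gives
$$R_1(t)\le4\gamma\log(4tN)=4000\,n\log(4tN)(\mathcal R+\sqrt t).$$
Taking the infimum over links and rules proves the theorem.

*Proof of Lemma 3.* We follow [19]–[21]. Regret at horizon $t$ is Lipschitz in $f$, uniformly over rules, by Pinsker's inequality. By compactness and the minimax theorem on a finite net, it suffices to bound the Bayes regret of every finitely supported prior.

Let $Z$ be a best policy for $f$ among the $N$ policies defining $N(t)$. Condition on the past, and let $f_z$ be the posterior mean of $f$ given $Z=z$. By convexity $f_z\in\Theta$.

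Play a policy supplied by (H) for the law of $f_Z$. The inequality in (H) is strict, so we may take the first such policy in a fixed countable dense set, which makes the choice measurable. Since $\mathsf Ef(Z)\le\mathsf E(f_Z)^*$, the expected loss against $Z$ in this round is at most
$$\epsilon+\gamma\,\mathsf E\|f_Z-\bar f\|_\pi^2 .$$

Given $U$, the predictive law of the reward $Y$ is sub-Gaussian with variance proxy $2$. By the Donsker–Varadhan inequality, a law whose mean differs from it by $u$ has divergence at least $u^2/4$ from it. Therefore
$$\mathsf E\|f_Z-\bar f\|_\pi^2\le4I(Z;U,Y).$$
In expectation these information terms sum to at most $\log N$. Finally, $Z$ itself loses at most $\sqrt t$ over $t$ rounds. ∎

*Proof of Lemma 4.*

**Step 1: Perturbations.** Take a law that violates (H). Put $\eta=\mathsf Ef^*-\bar f^*$. For all $\pi$,
$$\epsilon+\gamma\,\mathsf E\|f-\bar f\|_\pi^2\le\eta+\bar f^*-\bar f(\pi).\tag{2}$$
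In particular $1/t\le\epsilon\le\eta\le2$. Since
$$\eta\le\frac\eta2+\int_{\eta/2}^2\mathsf P(f^*-\bar f^*\ge h)\,dh,$$
there is $h\in[\eta/2,2]$ for which $q=\mathsf P(f^*-\bar f^*\ge h)$ satisfies
$$qh\ge\frac{\eta}{2\log(4/\eta)}\ge\frac\gamma t.\tag{3}$$

Define $\omega(\pi)=\bar f^*+h-\bar f(\pi)\in[h,4]$. Condition on the event $f^*-\bar f^*\ge h$, and write $d=f-\bar f$. Symmetry and convexity give $d\in2\Theta$. A best policy for $f$ has $d(\pi)\ge\omega(\pi)$. By (2), the conditional mean of $\|d\|_\pi^2$ is at most $2\omega(\pi)/(\gamma q)$.

Take a large prime $p$ and $L=8np$. List possible values of $d$ as $d_1,\dots,d_L$, repeating each at most $2L$ times its conditional probability. This is possible for large $p$ because the support is finite. With $A=4/(\gamma q)$, we obtain policies $\pi^1,\dots,\pi^L$ such that
$$d_i(\pi^i)\ge\omega(\pi^i),\qquad \frac1L\sum_j\|d_j\|_\pi^2\le A\,\omega(\pi)\quad\text{for all }\pi.\tag{4}$$

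Put $a_{ij}=d_j(\pi^i)/\omega(\pi^i)$ and $\alpha=A/h$. Since $d(\pi)^2\le\|d\|_\pi^2$, (3) and (4) give
$$a_{ii}\ge1,\qquad\frac1L\sum_ja_{ij}^2\le\alpha\le\frac{4t}{\gamma^2}\le\frac1{(500n)^2}.\tag{5}$$

**Step 2: Mixtures with a common law.** Let $\mathcal W$ be as in Lemma 2, and let $w\in\mathcal W$ have support $S$. Write $|w|$ for its Euclidean norm, so that $|w|^2\ge1/(2n)$.

The off-diagonal part of $(a_{ij})_{i,j\in S}$ has squared Frobenius norm at most $48n^2\alpha\le1/4$. With $d_w=\sum_jw_jd_j$ and $\kappa=1/(4n)$, it follows that
$$\rho(w):=\max_\pi\frac{d_w(\pi)}{\omega(\pi)}\ \ge\ \sum_{i,j}w_ia_{ij}w_j\ \ge\ \frac{|w|^2}2\ \ge\ \kappa .$$

Define
$$v_w=\frac{\kappa\,d_w}{\rho(w)},\qquad f_w=\lambda(\kappa\bar f+v_w),\qquad\lambda=\frac q3 .$$
Then $v_w\in2\Theta$ and $f_w\in\Theta$, and $f_w$ is continuous in $w$. We have $v_w(\pi)\le\kappa\omega(\pi)$ for all $\pi$, with equality for some $\pi$. Consequently
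$$f_w^*-f_w(\pi)=\lambda\bigl(\kappa\omega(\pi)-v_w(\pi)\bigr).\tag{6}$$
The Cauchy–Schwarz inequality also gives
$$\|v_w\|_\pi^2\le\frac{4\kappa^2}{|w|^2}\sum_{j\in S}\|d_j\|_\pi^2\le\frac1{2n}\sum_{j\in S}\|d_j\|_\pi^2 .$$

Apply Lemma 2 to the first $n-1$ coordinates of $G_{f_w}$. This yields configurations $f_g=\lambda(\kappa\bar f+v_g)$, $g=1,\dots,p$, with a common side-observation law $G$. Their supports $S$ are disjoint, so (4) gives
$$\frac1p\sum_g\|v_g\|_\pi^2\le4A\,\omega(\pi)\qquad\text{for all }\pi.\tag{7}$$

**Step 3: Change of measure.** Let $\mathsf P_g$ be the law of the play under $f_g$. Let $\mathsf P_0$ be the auxiliary law with mean rewards $\lambda\kappa\bar f$ and side-observation law $G$. The rule need not perform well under $\mathsf P_0$, so we stop it early.

Put $W_s=\sum_{u\le s}\omega(\pi_u)$ and $M=\gamma/(16q)\ge4$. Let $\tau$ be the first $s$ with $W_s\ge M$. By (3), $W_t\ge th\ge M$. Hence $\tau\le t$ and $M\le W_\tau\le2M$.

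For the laws of the play up to time $\tau$, the chain rule and (7) give
$$\frac1p\sum_gI(\mathsf P_0,\mathsf P_g)\le\frac{\lambda^2}2\cdot4A\cdot2M=\frac19 .$$
By Pinsker's inequality, the average total variation distance is below $1/4$.

Let $E_g$ be the event $\sum_{s\le\tau}|v_g(\pi_s)|\le\kappa W_\tau/2$. From (7) and $A=\alpha h\le\alpha\omega(\pi)$,
$$\frac1p\sum_g|v_g(\pi)|\le2\sqrt\alpha\,\omega(\pi).$$
On every sample path, Markov's inequality and (5) therefore bound the fraction of $g$ for which $E_g$ fails by $4\sqrt\alpha/\kappa\le1/4$.

Thus the average of $\mathsf P_0(E_g)$ is at least $3/4$, and some $g$ has $\mathsf P_g(E_g)\ge1/2$. On $E_g$, (6) shows that the loss up to time $\tau$ is at least $\lambda\kappa M/2=\gamma/(384n)$. Later losses are nonnegative, so $\mathcal R\ge\gamma/(768n)$. ∎

## Appendix VI. Proof of Theorem 6

Put $\delta=\sqrt{K/t}$. The last two paragraphs of Appendix III, applied to the $K$ configurations with one mean equal to $\delta/2$ and the others zero, give $R_1(t)\ge\sqrt{Kt}/8$.

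Let $k=\lfloor(n-1)/2\rfloor$ and $\zeta=1/(k+1)\le2/n$. Define $w_i=(f(i)/\delta-\zeta)_+$. At most $k$ coordinates of $w$ are nonzero.

Let $V$ be a $2k\times K$ Vandermonde matrix with distinct nodes. Any $2k$ of its columns are independent. Hence, as in classical sparse recovery, $Vw$ determines a $k$-sparse $w$, with a Lipschitz inverse. Since $2k\le n-1$, we may take $G_f$ to be an injective affine image of $Vw$ in the probability simplex. This link is continuous, and its dependence on $w$ does not involve $t$.

In each round, let $\hat w$ be a $k$-sparse vector in $[0,1]^K$ whose image is nearest to the empirical law. If $\max_i\hat w_i>\zeta$, pull a maximizing arm. Otherwise pull a uniformly random arm.

By Hoeffding's inequality, the expected number of rounds with $\max_i|\hat w_i-w_i|\ge\zeta$ is bounded by a constant depending only on $K$ and $n$. Each such round costs at most $2\delta$. Any other round falls into one of two cases.

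- If a maximizing arm $i$ is pulled, then $w_i>0$ and the loss is at most $2\zeta\delta$.
- Otherwise $f^*\le3\zeta\delta$, and the random arm has mean at least $-\delta/K$. The loss is at most $4\zeta\delta$.

Hence $R_n(t)\le9\sqrt{Kt}/n$ for large $t$. Since $\sqrt t\le\sqrt{Kt}/n$, the theorem follows. ∎

## Appendix VII. Proof of Theorem 7

Let $\sigma=\sqrt{d/t}/50$. We use configurations indexed by $\theta$ in a convex set $Q\subset\mathbb R^d$.

- In (a), the mean reward is $\sigma\langle\theta,a\rangle$, the set $Q$ is the ball of radius $1/\sigma$, and $\|\theta\|=|\theta|$.
- In (b), the two means at $u$ are $\pm\sigma\theta_u$, the set $Q$ is $[-1/\sigma,1/\sigma]^d$, and $\|\theta\|=\sum_u|\theta_u|/\sqrt d$. We identify a policy with a vector $a\in\{\pm1/\sqrt d\}^d$.

In both cases $|a|\le1$. The loss in a round is $\sigma(\|\theta\|-\langle a,\theta\rangle)$ in (a), and this quantity divided by $\sqrt d$ in (b).

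Apply (T4) to the link composed with the Euclidean projection onto $Q$. Let $\xi$ be standard Gaussian in $\mathbb R^d$. Choose measurably a nearest point of the fiber, and let $\theta$ be its projection onto $Q$. All values of $\theta$ give the same side-observation law.

The squared distance from $\xi$ to the fiber has mean at most $n\le d/100$. The inequality $(r-1/\sigma)_+\le\sigma r^2/4$ and the assumptions on $t$ give $\mathsf E\,\mathrm{dist}(\xi,Q)\le0.01\sqrt d$. Projection is nonexpansive and fixes zero, so
$$\mathsf E|\theta-\xi|\le0.11\sqrt d,\qquad(\mathsf E|\theta|^2)^{1/2}\le1.1\sqrt d .$$

We bound the information in the history $\mathcal H$ by comparison with a Gaussian mixture, as in [33]. The reward at time $s$ has mean $\sigma\langle z_s,\theta\rangle$ for an observed vector $z_s$ with $|z_s|\le1$. Let $p_\theta$ be the likelihood of the rewards, and let $\bar p$ be its average over $\mathcal N(0,r^2\mathrm{Id})$. Changing measure to $\mathcal N(\theta,r^2\mathrm{Id})$ and applying Jensen's inequality gives, on every path,
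$$\log\frac{p_\theta}{\bar p}\le\frac{|\theta|^2}{2r^2}+\frac{r^2\sigma^2t}2 .$$
Taking expectations and optimizing $r$ yields
$$I(\xi;\mathcal H)\le\sigma\sqrt{t\,\mathsf E|\theta|^2}\le0.022\,d .$$

By the Donsker–Varadhan inequality, the policy $a_s$ satisfies $\mathsf E\langle a_s,\xi\rangle\le\sqrt{2I(\xi;\mathcal H)}\le0.21\sqrt d$. Also $\mathsf E\|\xi\|\ge\sqrt{2d/\pi}\ge0.79\sqrt d$. The map $\theta\mapsto\|\theta\|-\langle a,\theta\rangle$ is $2$-Lipschitz, so
$$\mathsf E\bigl\{\|\theta\|-\langle a_s,\theta\rangle\bigr\}\ge(0.79-0.21-0.22)\sqrt d=0.36\sqrt d .$$
Summing over $s\le t$ proves both parts. ∎
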